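# How Long Does Linear Mode Connectivity Last?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that branch from a shared checkpoint are often joined by a straight path of low loss, which is commonly read as evidence that training has settled in one basin. Scaling limits show that the loss along this path converges as width grows at a fixed horizon, but leave its long-time behavior open. We determine this behavior for deep nonlinear networks trained by SGD on Gaussian inputs, with input dimension and batch size proportional to width. As long as the weights neither explode nor vanish, the interpolation curve approaches the curve obtained by *shuffling the neurons of one branch*. The approach is exponential in the accumulated squared learning rate, with constants that do not depend on the branching time. No small-learning-rate limit or convergence of training is assumed. For a deep tanh network with Parseval regularization, we verify the assumption for all time and prove that weight averaging eventually destroys almost everything the branches have learned. The cause is a rotation symmetry that the architecture does not have, but that its training dynamics acquire at large width.

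## 1 Introduction

Frankle et al. (2020) observed that two copies of a network, continued from a common checkpoint with independent minibatches, stay linearly connected if the checkpoint is late enough. This suggests that SGD selects a basin early and then remains in it, a picture that also motivates weight averaging (Wortsman et al., 2022).

Anonymous (2026) study this experiment under scaling limits. They prove that interpolation curves converge as width grows at any fixed horizon. They also split the barrier into a nonlinear interpolation gap $G$ and an ensembling gain $J$, and find empirically that the branching time acts mainly through $G$. Their theorem does not say how large the limiting barrier is, and they list its long-time behavior as an open direction. This leads to our question:

*Does a sufficiently late checkpoint keep two wide networks connected forever?*

We show that it does not, in the regime where input dimension and batch size grow with width. Our **contributions** are as follows:

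- We prove that the branches forget their neuron correspondence exponentially fast, at any depth and at learning rates of order one (thm. 4.1).
- We bound what survives averaging. In an explicit example, without any assumption on the trajectory, the eventual barrier is nearly the entire gain from training (thm. 4.2).
- We identify the mechanism. The nonlinearity fails to break the rotation symmetry of the hidden layers, and it supplies noise that drives the weights along that symmetry.

## 2 Related Work

**Linear mode connectivity.** The onset of linear mode connectivity (LMC) and its sensitivity to training have mostly been studied empirically (Frankle et al., 2020; Altıntaş et al., 2025). Jordan et al. (2023) trace barriers to variance collapse. The closest theorem is the fixed-horizon limit of Anonymous (2026), which keeps input dimension and batch size fixed. We know of no earlier result that identifies the long-time interpolation curve of branched deep nonlinear networks at a constant learning rate.

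**Drift along minima.** Li et al. (2022) and Shalova et al. (2024) describe SGD along a manifold of minimizers, in fixed dimension and as the learning rate $\eta$ vanishes. Pashakhanloo & Koulakov (2023) compute a rotational diffusion of order $\eta^3$ in two-layer linear networks, where rotations are exact symmetries. We need neither an exact continuous symmetry nor proximity to a minimum, and we obtain a rate of order $\eta^2$.

**Scaling limits.** Replacing a nonlinearity by a linear map plus noise is known as Gaussian equivalence (Pennington & Worah, 2017; Hu & Lu, 2023; Schröder et al., 2023). Bordelon & Pehlevan (2025) and Zhou et al. (2026) use statistical physics to study training at proportional sizes. We need an equivalence for the joint law of two trained networks. Our proof of it uses Lindeberg's method (Chatterjee, 2006) and freeness between weights and activations, an idea from Yang (2020) and Collins & Hayase (2023).

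**Absence of symmetry breaking.** Our entropy argument adapts the proof of the Mermin–Wagner theorem by Fröhlich & Pfister (1981), with time in place of space. It is also related to shifted composition (Altschuler & Chewi, 2023).

## 3 Preliminaries

**Notation.** On $\mathbb R^N$, let $\langle u,v\rangle:=u^\top v/N$, let $\|u\|$ be the corresponding RMS norm, and let $|u|$ be the Euclidean norm. For matrices, $\operatorname{tr}:=N^{-1}\operatorname{Tr}$ and $\|M\|_2:=N^{-1/2}\|M\|_F$.

**Model setup.** The parameters are $\theta=(W_1,\dots,W_L)$, with $L\ge2$ and $W_\ell\in\mathbb R^{N\times N}$. The network is
$$a_0:=x,\qquad h_\ell:=W_\ell a_{\ell-1},\qquad a_\ell:=\varphi(h_\ell),\qquad f_\theta(x):=h_L .$$
Labels are $y:=f_{\theta_*}(x)+\sigma_y\zeta$, where $x,\zeta$ are independent standard Gaussian vectors and the teacher $\theta_*$ is a random network of the same form, of any depth $L_*\ge1$. The population loss is $\mathcal L(\theta):=\frac12\mathbb E_{x,\zeta}\|f_\theta(x)-y\|^2$, and $\mathcal L_0$ is the loss of the zero predictor. Backpropagation computes
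$$g_L:=f_\theta(x)-y,\qquad e_\ell:=W_{\ell+1}^\top g_{\ell+1},\qquad g_\ell:=\varphi'(h_\ell)\odot e_\ell .$$
Step $t$ draws $n=\lceil\alpha N\rceil$ fresh examples and sets
$$W_\ell\leftarrow U(W_\ell)-\frac{\eta_t\lambda_\ell}{n}\sum_{j=1}^n g_\ell^j\,(a_{\ell-1}^j)^\top,\qquad U(W):=(1-\beta)W-\beta'WW^\top W. \tag{1}$$
Here $\lambda_\ell>0$ are fixed layerwise multipliers, and $\beta,\beta'$ may depend on $\ell$ and $t$. This covers plain SGD ($\beta=\beta'=0$), weight decay ($\beta'=0$), and Parseval regularization ($\beta=-\beta'$; Cisse et al., 2017).

**Training and interpolation setup.** We copy the checkpoint at step $b$ and train both copies independently until step $T$, obtaining $\theta_A,\theta_B$. A tuple $V=(V_1,\dots,V_{L-1})$ of orthogonal matrices acts on the hidden layers by
$$(V\theta)_\ell:=V_\ell W_\ell V_{\ell-1}^\top,\qquad V_0=V_L=I .$$
Permutations preserve $f_\theta$, whereas general rotations do not. Define
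$$C_V(s):=\mathcal L\big((1-s)\theta_A+sV\theta_B\big)-(1-s)\mathcal L(\theta_A)-s\mathcal L(\theta_B).$$
Then $C:=C_I$ is the chord deviation of Anonymous (2026). For permutations $V$, the curve $C_V$ is the chord deviation after shuffling the neurons of one branch. We measure time since branching by the *noise clock*
$$\tau:=\frac1\alpha\sum_{t=b}^{T-1}\eta_t^2 .$$

## 4 Long-Time Behavior of Loss Barriers

**Motivating example.** Take $L=2$ and write $\varphi(h)=\mu h+r$. In high dimension, $r$ resembles isotropic noise. A linear network with isotropic hidden noise is invariant under $(W_1,W_2)\mapsto(VW_1,W_2V^\top)$, so nothing pulls $V$ back toward $I$. If $V$ becomes uniform, the midpoint matrix $\frac14W_2(I+V^\top)(I+V)W_1$ averages to $\frac12W_2W_1$. Half of the signal is then lost, although both endpoints are as good as before.

### 4.1 Forgetting the Checkpoint

**Theorem 4.1 (Forgetting, informal).** *Let $\varphi$ be odd, smooth and nonlinear. Suppose that $\|W_\ell\|_{\rm op}\le R$ and $\|W_\ell\|_2\ge1/R$ between steps $b$ and $T$. As $N\to\infty$, for any fixed choice of permutations $V$,*
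$$|C(s)-C_V(s)|\le Ke^{-c\tau},\qquad |\operatorname{tr}(W_{A,\ell}^\top W_{B,\ell})|\le Ke^{-c\tau}.$$
*The constants do not depend on $b$, $T$, $\alpha$, or the schedule.*

At a constant learning rate, the benefit of a shared neuron ordering therefore lasts $O(\alpha/\eta^2)$ steps, however late the branching. It is eventually lost under every schedule with $\sum\eta_t^2=\infty$ that keeps the weights in this range. Since shuffling leaves $J$ unchanged, the first bound is equally a statement about $G=C+J$.

### 4.2 What Survives Averaging

Expanding the interpolated network gives $2^L$ products of weights. After forgetting, only the two products that stay within one branch correlate with the labels. Their total coefficient is $(1-s)^L+s^L$, which leads to the following result.

**Theorem 4.2 (Eventual barrier, informal).** *There is a constant-learning-rate training setup for depth-$L$ tanh networks in which the assumption of thm. 4.1 holds forever and both branches stay better than the zero predictor by a fixed margin. After a number of steps independent of $b$, their midpoint retains at most a fraction $2^{-L+o(L)}$ of that margin.*

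See § A for the formal statements. In § B, we replace SGD by a Gaussian surrogate with exact rotation symmetry. In § C, we show that a rotation spread over many steps can be hidden in the minibatch noise at small entropy cost, and the curvature of the rotation group turns this into exponential forgetting. § D combines the two.

## 5 Conclusion

In the proportional regime, LMC between branched runs is transient under persistent noise, and postponing the branch does not make it permanent.

The scope of this result has limits. We send $N\to\infty$ before $T\to\infty$, so horizons that grow with width, on which neurons may specialize, are not covered. Neither are fixed input dimension, non-odd activations, or Adam. For plain SGD, stability of the weights is an assumption. Finally, we prove only an upper bound on the lifetime of LMC.

# Appendices

## A Formal Statements

**Assumption A.1 (Regularity).** The activation $\varphi$ is odd, smooth and not linear, $|\varphi'|\le1$, and each higher derivative is bounded. Each initial or teacher matrix is, independently, a fixed positive multiple of a Haar matrix on $SO(N)$ or of a matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Moreover, $\sigma_y>0$, $\alpha\ge2$, $0<\eta_t\le1$ and $|\beta|,|\beta'|\le1$. These quantities, the depths, and $\lambda_\ell,b,T$ do not depend on $N$.

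**Assumption A.2 (Stable weights).** There is $R\ge1$ such that every weight matrix $W$ at steps $b,\dots,T$ satisfies, for every integer $p\ge1$,
$$\operatorname{tr}(W^\top W)\ge R^{-2}-o_{\mathbb P}(1),\qquad \operatorname{tr}\big((W^\top W)^p\big)\le R^{2p}+o_{\mathbb P}(1).$$

This concerns a single run and follows from the norm bounds in thm. 4.1. We enlarge $R$ so that the teacher matrices have operator norm at most $R$ with probability tending to one.

**Theorem A.3 (Forgetting).** *Under assumptions A.1 and A.2, there are $K,c>0$, depending only on $R,L,\varphi,\sigma_y,(\lambda_\ell)$ and the teacher's depth and scales, such that the following hold for each $s\in[0,1]$ as $N\to\infty$.*

*(i) For every deterministic sequence $V\in O(N)^{L-1}$, $\;|C(s)-C_V(s)|\le Ke^{-c\tau}+o_{\mathbb P}(1)$.*

*(ii) For every $\ell$, $\;|\operatorname{tr}(W_{A,\ell}^\top W_{B,\ell})|\le Ke^{-c\tau}+o_{\mathbb P}(1)$.*

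*(iii) With $M_*:=\mathbb E_{x,\zeta}[yx^\top]$ and $m:=\operatorname{tr}(M_*^\top W_{A,L}\cdots W_{A,1})$,*
$$\mathcal L_0-\mathcal L\big((1-s)\theta_A+s\theta_B\big)\le\big((1-s)^L+s^L\big)|m|+Ke^{-c\tau}+o_{\mathbb P}(1).$$

Since the sequence in (i) is arbitrary, (i) also holds for independent random permutations.

For the second theorem, let $\varphi=\tanh$ and $Z\sim\mathcal N(0,1)$, and put
$$q_1:=1,\qquad q_{\ell+1}:=\mathbb E\tanh^2(\sqrt{q_\ell}Z),\qquad \bar\mu:=\prod_{\ell=2}^L(1-q_\ell),\qquad \Gamma:=\frac{\bar\mu^2}{2q_L}.$$
Take a Haar teacher of depth one, Haar initialization and $\eta_t=1$. For $\ell<L$, use $\beta'=-\beta=\frac12$ and $\lambda_\ell=\lambda$. For the readout, use $\beta=\beta'=0$ and $\lambda_L=1/q_L$.

**Theorem A.4 (Eventual barrier).** *For all $L\ge2$ and $\sigma_y,\varepsilon>0$, there are $\lambda,\alpha,R,T_0$ such that this setup satisfies assumption A.2 for all $b\le T$. Whenever $T\ge b+T_0$, with probability tending to one,*
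$$|\mathcal L_0-\mathcal L(\theta_A)-\Gamma|\le\varepsilon,\qquad C(\tfrac12)\ge\big(1-2^{2-L}/\bar\mu\big)\Gamma-\varepsilon .$$

As $|\tanh u|<|u|$ for $u\neq0$, we have $q_\ell\downarrow0$. Hence $\bar\mu=e^{-o(L)}$, which gives the fraction in thm. 4.2.

## B A Rotation-Symmetric Surrogate

We use four standard facts.

- **(G)** Let $z,z'$ be independent standard Gaussian vectors and $z^\rho:=\rho z+\sqrt{1-\rho^2}z'$. Smooth functions whose gradients grow polynomially satisfy $\|F-\mathbb EF\|_{L^p}\le K_p\big\||\nabla F|\big\|_{L^p}$ and $\operatorname{Cov}(F,H)=\int_0^1\mathbb E[\nabla F(z)^\top\nabla H(z^\rho)]\,d\rho$.
- **(R)** Independent vectors $\xi^j\in\mathbb R^N$ satisfy $\big\|\,\|\sum_j\xi^j\xi^{j\top}\|_{\rm op}\big\|_{L^p}\le K\|\sum_j\mathbb E\xi^j\xi^{j\top}\|_{\rm op}+K(p+\log N)\big\|\max_j|\xi^j|^2\big\|_{L^p}$ (Chen et al., 2012).
- **(H)** A product of copies of $SO(N)$, with the Frobenius geodesic distance $d$, has Ricci curvature $(N-2)/4$. Hence Haar measure satisfies $\operatorname{Var}F\le\frac4{N-2}\mathbb E|\nabla F|^2$, and the Wasserstein distance satisfies $\mathsf W_2^2(\pi,\mathrm{Haar})\le\frac8{N-2}\mathrm{KL}(\pi\,\|\,\mathrm{Haar})$ (Otto & Villani, 2000; Meckes, 2019).
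- **(F)** Take finitely many families of deterministic matrices, and conjugate all but one by independent Haar rotations. The normalized trace of a fixed word differs from its value under free independence of the families by $O(1/N)$ times the product of the operator norms, in $L^2$ (Collins & Śniady, 2006, for the mean, and (H) for the variance).

### B.1 Programs and Swapping

For deterministic $Y$, write $X\prec Y$ if $\|X\|_{L^p}\le N^{o(1)}Y$ for every $p$. Call $X$ *tame* if $X\prec1$, and call a matrix tame if its operator norm is. Tameness is preserved by sums, products, conditional expectations, and maxima of $O(N)$ uniformly tame variables. Call $X$ *small* if it is tame and $\mathbb E|X|=O(N^{-c})$ for some $c>0$. By Cauchy–Schwarz, tame times small is small.

A *program* is a fixed finite list of vectors $x_1,\dots,x_k\in\mathbb R^N$. Each line is one of the following:

- a fresh standard Gaussian *seed*;
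- a given matrix, or its transpose, applied to an earlier line;
- an odd function $\psi$ applied coordinatewise to earlier lines.

An *observable* is $F=\langle\mathbf 1,\chi(x_1,\dots,x_k)\rangle$, with $\chi$ applied coordinatewise. The functions $\psi,\chi$ are smooth with polynomially bounded derivatives. Scalars that depend on $N$ enter as multiples of the identity matrix.

Given a $\sigma$-field $\mathcal A$, a vector is *regular* if it is an odd, smooth, $\mathcal A$-measurable function of a standard Gaussian vector independent of $\mathcal A$, with tame Jacobian.

**Lemma B.1 (Regular vectors).** *Let $\xi,\xi'$ be regular functions of the same Gaussian vector, and let $u,M$ be $\mathcal A$-measurable with $|u|\prec1$ and $\|M\|_2\prec1$. Then*
$$u^\top\xi\prec1,\qquad \|\mathbb E[\xi\xi^\top|\mathcal A]\|_{\rm op}\prec1,\qquad \langle\xi,M\xi'\rangle-\mathbb E[\langle\xi,M\xi'\rangle|\mathcal A]\prec N^{-1/2}.$$
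*A matrix whose columns are $O(N)$ conditionally independent copies of $\xi$ has operator norm $\prec\sqrt N$. All lines of a program with tame $\mathcal A$-measurable matrices are regular.*

*Proof.* Oddness gives conditional mean zero, so (G) bounds the conditional $L^p$ norm of $u^\top\xi$ by $|u|$ times a tame factor that does not depend on $u$. This proves the first two claims. Minkowski's inequality over the rows of $M$ gives $|M\xi'|,|M^\top\xi|\prec\sqrt N$, and (G) gives the third claim. The matrix bound is (R). For programs, use induction on the lines: earlier lines have tame coordinates, so the diagonal matrices of derivatives of $\psi$ are tame. □

Below, $\Psi$ denotes any function with $|\Psi'|,|\Psi''|\le1$, and bounds are uniform in $\Psi$.

**Lemma B.2 (Swapping samples).** *Let $(\xi_p)$ be a finite tuple of regular vectors. Put $\Sigma_{pq}:=\mathbb E[\xi_p\xi_q^\top|\mathcal A]$ and $S_{pq}:=N^{-1}\sum_{j\le n}\xi_p^j\xi_q^{j\top}$, summed over conditionally independent copies of the tuple. Define $\hat\Sigma,\hat S$ from a second such tuple. If $F$ is an observable of a program using $S$ and tame $\mathcal A$-measurable matrices, then*
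$$|\mathbb E\Psi(F(S))-\mathbb E\Psi(F(\hat S))|\le N^{o(1)}\Big(N^{-1/2}+\max_{p,q}\big(\mathbb E\|\Sigma_{pq}-\hat\Sigma_{pq}\|_2^2\big)^{1/2}\Big).$$

*Proof.* We exchange the samples one at a time. All intermediate matrices are uniformly tame by lem. B.1.

**Step ①: Adding one sample.** Treat $\chi$ as a final nonlinear line $k+1$. Let $x_i,F$ be computed without the current sample $\xi$, and let $x_i+\delta_i,F^+$ be computed with it. Both programs have tame coordinates. Let $\mathcal B$ be generated by $\mathcal A$, the other samples, and the seeds of the program.

Let $w_i$ be the difference between $\delta_i$ and the unperturbed linearization of line $i$ applied to the earlier $\delta$'s. Then $\delta_i=\sum_{j\le i}M_{ij}w_j$, with tame $\mathcal B$-measurable matrices $M_{ij}$. Let $I$ be the set of lines of the form $x_i=S_{p_iq_i}x_{i'}$. For $i\in I$,
$$w_i=N^{-1/2}\gamma_i\,\xi_{p_i},\qquad \gamma_i:=N^{-1/2}\xi_{q_i}^\top(x_{i'}+\delta_{i'}).$$
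On nonlinear lines, $w_i$ is a second-order Taylor remainder. On all other lines it vanishes. Set $\delta_i^\circ:=\sum_{j\in I,\,j\le i}M_{ij}w_j$. Induction on $i$ gives
$$\gamma_i\prec1,\qquad |\delta_i^\circ|_\infty\prec N^{-1/2},\qquad |\delta_i-\delta_i^\circ|\prec N^{-1/2}. \tag{2}$$
Indeed, (2) on earlier lines implies $|\delta|\prec1$ and $|\delta|_\infty\prec N^{-1/2}$ there. This bounds $\gamma_i$, and it bounds a nonlinear $|w_i|$ by a tame multiple of $|\delta|_\infty|\delta|\prec N^{-1/2}$. Finally, $|M_{ij}\xi_p|_\infty\prec1$ by lem. B.1.

**Step ②: Expansion.** By (2),
$$\gamma_i=N^{-1/2}\xi_{q_i}^\top x_{i'}+\sum_{j\in I,\,j\le i'}\gamma_j\langle\xi_{q_i},M_{i'j}\xi_{p_j}\rangle+O_\prec(N^{-1/2}). \tag{3}$$
Also, $N(F^+-F)=\sum_jv_j^\top w_j$, where $v_j:=M_{k+1,j}^\top\mathbf 1$ satisfies $|v_j|\prec\sqrt N$. On nonlinear lines, (2) gives $|w_j-\frac12\nabla^2\psi(x)[\delta^\circ,\delta^\circ]|\prec N^{-1}$. Therefore
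$$N(F^+-F)=\sum_{j\in I}\gamma_jN^{-1/2}v_j^\top\xi_{p_j}+\sum_{i,j\in I}\gamma_i\gamma_j\langle\xi_{p_i},H_{ij}\xi_{p_j}\rangle+O_\prec(N^{-1/2}). \tag{4}$$
Each $H_{ij}$ is a sum of matrices $\frac12M^\top\operatorname{diag}(v\odot\partial^2\psi)M'$, so it is $\mathcal B$-measurable and $\|H_{ij}\|_2\prec1$. In particular, $F^+-F\prec N^{-1}$.

**Step ③: Only covariances matter.** By lem. B.1, the quadratic forms in (3) and (4) can be replaced by their conditional means. Solve the triangular system (3) and substitute into (4). Up to $O_\prec(N^{-1/2})$, the quantity $N\,\mathbb E[F^+-F|\mathcal B]$ is then a finite sum of terms
$$P\cdot\langle x_{i'},\Sigma_{qp}u\rangle .$$
Here $u$ is one of the vectors $x_j,v_j$, and $P$ is a fixed polynomial in traces $\operatorname{tr}(H\Sigma_{p'q'})$ with $\|H\|_2\prec1$. The same formula holds for the other sample, with $\hat\Sigma$ in place of $\Sigma$.

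Writing $\Delta:=\Sigma-\hat\Sigma$, the two formulas differ by at most a tame multiple of $\max(\|\Delta_{qp}\|_2+\|\Delta_{qp}^\top x_{i'}\|)$. Averaging over the seeds bounds $\|\Delta_{qp}^\top x_{i'}\|^2$ by a tame multiple of $\|\Delta_{qp}\|_2^2$, since $x_{i'}$ has tame covariance. Now use $\Psi(F^+)=\Psi(F)+\Psi'(F)(F^+-F)+O_\prec(N^{-2})$ and sum over the $n=O(N)$ exchanges. □

### B.2 The Nonlinear Residuals Are White

Call a tuple $\hat A$, consisting of the teacher and finitely many students, *admissible* if the following two conditions hold.

1. Its matrices are polynomials, of bounded degree and with bounded deterministic coefficients, in finitely many independent matrices and their transposes. Each of these is Haar, or is $N\times N$ or $N\times n$ with i.i.d. $\mathcal N(0,1/N)$ entries.
2. Its law is unchanged by applying one $V\in SO(N)^{L-1}$ to all students, and also by rotating the teacher's hidden layers.

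Fix a student in $\hat A$ and run its nonlinear forward and backward pass. For hidden layers $\ell$, define residuals by
$$a_\ell=\mu_\ell h_\ell+r_\ell,\qquad g_\ell=\mu_\ell e_\ell+\nu_\ell h_\ell+r_\ell', \tag{5}$$
where $\mu_\ell:=\mathbb E\langle\mathbf 1,\varphi'(h_\ell)\rangle$. Define the teacher's forward residuals in the same way. We call $x$, $\zeta$ and the residuals the *sources*.

Unrolling (5) writes every signal as a sum of sources multiplied by *paths*. A path is a linear combination of products of weights and transposes that lead from one given layer to another. A *loop* is a path from a hidden layer to itself.

We choose $\nu_\ell$ successively for $\ell=L-1,\dots,1$. Let $\Omega_\ell$ be the loop that multiplies $r_\ell$ in $e_\ell$, and set
$$D_\ell:=\operatorname{diag}\varphi'(h_\ell)-\mu_\ell I,\qquad \omega_\ell:=\mathbb E\operatorname{tr}\Omega_\ell,\qquad D_\ell':=\operatorname{diag}(\varphi''(h_\ell)\odot e_\ell)+\omega_\ell D_\ell^2-\nu_\ell I .$$
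We take the value of $\nu_\ell$ for which $\mathbb E\operatorname{tr}D_\ell'=0$.

The *Gaussian sources* keep $x,\zeta$ and replace the residuals by
$$\hat r_\ell:=\sigma_\ell\xi_\ell,\qquad \hat r_\ell':=\kappa_\ell\xi_\ell+\varsigma_\ell\xi_\ell',$$
and likewise for the teacher. All $\xi_\ell,\xi'_\ell$ are fresh standard Gaussian vectors, and $(\sigma_\ell,\kappa_\ell,\varsigma_\ell)$ is the Cholesky factor of the expected Gram matrix of $(r_\ell,r_\ell')$. All these coefficients are deterministic. They are bounded in $N$, because the operator norms in $\hat A$ have bounded moments.

**Lemma B.3 (White residuals).** *Given $\hat A$, each block of the covariance of the sources differs from the corresponding block for the Gaussian sources by a matrix with small $\|\cdot\|_2$.*

*Proof.* A *diagonal* will mean a product of the matrices $D_\ell,D_\ell'$ of one hidden layer, each evaluated at some Gaussian input, possibly with its trace subtracted. All estimates are uniform in the correlations between these inputs.

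**Step ①: Concentration.** By condition 1 and the Poincaré inequalities in (G) and (H),
$$\|\nabla_{\hat A}H\|_F\prec1\quad\Longrightarrow\quad\operatorname{Var}H(\hat A)\le N^{-1+o(1)}. \tag{6}$$
The gradient of an observable with respect to a matrix is a finite sum of terms $vx^\top/N$ or their transposes, with $|v|,|x|\prec\sqrt N$. Its gradient in the seeds has norm $\prec N^{-1/2}$. Hence observables, and likewise traces of polynomials, have variance at most $N^{-1+o(1)}$. In particular, $D_\ell$, $D_\ell'$ and $\Omega_\ell-\omega_\ell I$ have small traces.

**Step ②: Independent inputs.** Let $d,d'$ be diagonals of the same layer, computed from independent inputs. We claim that $\operatorname{tr}(dd')-\operatorname{tr}d\,\operatorname{tr}d'$ is small. Subtracted traces do not affect this quantity, so we ignore them.

Let $m_i:=\mathbb E[d_{ii}|\hat A]$, and define $m_i'$ similarly. The gradient of $d_{ii}$ is a finite sum of terms $vx^\top$ or their transposes, with $|v|\prec1$ and $x$ regular. Since
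$$\|\mathbb E[vx^\top|\hat A]\|_F^2\le\|\mathbb E[xx^\top|\hat A]\|_{\rm op}\,\mathbb E[|v|^2|\hat A],$$
(6) gives $\operatorname{Var}m_i\le N^{-1+o(1)}$. By condition 2 applied to even permutations, $\mathbb Em_i$ does not depend on $i$. Thus
$$\mathbb E\operatorname{tr}(dd')=N^{-1}\textstyle\sum_i\mathbb E[m_im_i']=\mathbb E\operatorname{tr}d\;\mathbb E\operatorname{tr}d'+O(N^{-1+o(1)}),$$
and Step ① proves the claim.

**Step ③: Freeness.** Write $\hat A=OA^\circ$, with independent Haar rotations $O_\ell$ on all hidden layers. Computing finitely many signals queries each $O_\ell$ through a bounded number of matrix–vector products. Condition on $A^\circ$, the inputs, and these products. The diagonals are now fixed. The $O_\ell$ are independent, and each is uniform among rotations with a prescribed restriction to a subspace $\mathcal V_\ell$ of bounded dimension.

Draw fresh Haar matrices $O_\ell''$. Choose rotations $T_\ell$ with $T_\ell O_\ell=O_\ell''$ on $\mathcal V_\ell$ and $T_\ell-I$ of bounded rank, using only these restrictions. Then the matrices $O_\ell':=T_\ell O_\ell$ are conditionally independent and Haar.

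A trace of diagonals joined by paths is a trace of matrices $O_\ell^\top dO_\ell$ and paths of $A^\circ$. Replacing $O_\ell$ by $O_\ell'$ changes it by $O_\prec(1/N)$. By (F), up to small errors, *the diagonals of the different layers and the paths behave as free families*. In particular,
$$\operatorname{tr}(d_1p_1\cdots d_kp_k)\text{ is small if every }d_i,\text{ and every loop among the }p_i,\text{ has small trace.} \tag{7}$$
No condition is needed on the other paths, because their neighbors belong to different families.

**Step ④: Reduced words average out.** Call $Q=p_0d_1p_1\cdots d_kp_k$, with $k\ge1$, *reduced* if every $d_i$ and every loop among $p_1,\dots,p_{k-1}$ has small trace. For a tame scalar $c$,
$$\|\mathbb E[cQ|\hat A]\|_2^2=\mathbb E[cc'\operatorname{tr}(Q^\top Q')|\hat A],$$
where primes denote independent inputs. The cyclic word $Q^\top Q'$ has two junctions, $p_0^\top p_0$ and $p_kp_k^\top$. Split each into a traceless part and a scalar. A scalar merges its neighbors into $d_1d_1'$ or $d_k'd_k$, which has small trace by Step ②. Every resulting term is small by (7), or by Step ② if only $\operatorname{tr}(d_1d_1')$ remains. So $\|\mathbb E[cQ|\hat A]\|_2$ is small.

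**Step ⑤: Covariances.** Let $\partial$ be the Jacobian in $x$ or in $\zeta$. Differentiating (5) gives
$$\partial r_\ell=D_\ell\,\partial h_\ell,\qquad \partial r_\ell'=D_\ell\,\partial(e_\ell-\omega_\ell r_\ell)+D_\ell'\,\partial h_\ell .$$
The signal $h_\ell$ contains no source of layer $\ell$, and $e_\ell-\omega_\ell r_\ell$ contains only $(\Omega_\ell-\omega_\ell I)r_\ell$. By induction, the Jacobian of any residual $r$ is a sum of reduced words that begin with a diagonal. Gaussian integration by parts and Step ④ show that the covariances of $r$ with $x$ and $\zeta$ are small in $\|\cdot\|_2$.

For two residuals, (G) with $z=(x,\zeta)$ gives
$$\mathbb E[r\tilde r^\top|\hat A]=\int_0^1\mathbb E[M_\rho|\hat A]\,d\rho,\qquad M_\rho:=\sum_\partial\partial r(z)\,\partial\tilde r(z^\rho)^\top. \tag{8}$$
Each term of $M_\rho$ has the form $d_1p_1\cdots d_k\,p\,\tilde d_{j}\cdots\tilde p_1\tilde d_1$, and only the middle path $p$ can prevent it from being reduced. If $p$ is a loop, split off its trace. In the scalar part, split off the trace of $d_k\tilde d_j$. The two traceless parts give reduced words. The remainder is a scalar if $k=j=1$, is reduced if exactly one of $k,j$ equals 1, and otherwise has the original form with $k-1,j-1$.

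Thus $M_\rho$ is a tame combination of reduced words, plus a multiple of $I$ if $r,\tilde r$ lie in the same layer. By Step ④, their covariance is close to zero for different layers and close to a multiple of $I$ for the same layer. Taking traces and using Step ① identifies that multiple as $\mathbb E\langle r,\tilde r\rangle$. □

### B.3 Comparison with SGD

The *surrogate* starts from the same initialization and branches at the same time. At each step, it computes the coefficients of § B.2 from the law of its current weights and applies (1) with signals generated by the Gaussian sources. The coefficients depend on $t$ and $N$ and are the same for both branches.

The Gaussian sources are isotropic. Hence the transition kernel commutes with rotations of the student's hidden layers and is unchanged by rotations of the teacher's. By induction, the tuple $\hat A$ of the teacher and all surrogate iterates is admissible. Let $A$ be the corresponding tuple for SGD.

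**Proposition B.4 (Equivalence).** *The matrices in $A$ are tame. There is $c>0$ such that, for every observable $F$ and every sequence of tuples $E$ of tame auxiliary matrices independent of $A$ and $\hat A$,*
$$|\mathbb E\Psi(F(A,E))-\mathbb E\Psi(F(\hat A,E))|=O(N^{-c}). \tag{9}$$

*Proof.* We add one step of one branch at a time. Initially the tuples coincide. Suppose that (9) holds for the iterates so far, and define the residuals of the true network by (5), using the surrogate's coefficients.

Let $z_0$ be an extra seed. By (8), for a scalar $\gamma$,
$$\mathbb E\big\|\mathbb E[r\tilde r^\top|A]-\gamma I\big\|_2^2=\iint\mathbb E\big\langle(M_\rho-\gamma I)z_0,\,(M'_{\rho'}-\gamma I)z_0\big\rangle\,d\rho\,d\rho',$$
where $M'$ uses independent inputs. The inner product is an observable, because the diagonals are even functions of the signals. Apply (9) with $\Psi(u)=u$. The error is uniform in $\rho,\rho'$, since these can be taken as arbitrary auxiliary sequences. Covariances with $x,\zeta$ are handled in the same way, with $\partial r$ in place of $M_\rho$. Hence the conclusion of lem. B.3 also holds for the true weights.

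True and Gaussian signals are the same tame linear functions of their sources, so their covariances differ by matrices with small $\|\cdot\|_2$. By lem. B.2, we may use Gaussian sources in the new step, at cost $O(N^{-c'})$. The new iterate is then a polynomial in $A$ and in independent tame matrices, namely the coefficients and the sample covariances of the Gaussian sources. Programs that use it unroll into programs in $A$ and auxiliary matrices, so the induction hypothesis replaces $A$ by $\hat A$. Tameness of the new true iterate follows from lem. B.1. □

Together with Step ① of lem. B.3, this shows that for deterministic $E$,
$$F(A,E)\ \text{ and }\ F(\hat A,E)\ \text{ both equal }\ \mathbb EF(\hat A,E)+o_{\mathbb P}(1). \tag{10}$$
The same holds for population losses and traces of polynomials. By lem. B.1, these are within $O_\prec(N^{-1/2})$ of the observables $\frac12\|f-y\|^2$ and $\langle z_0,pz_0\rangle$.

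## C Forgetting in the Surrogate

We now impose assumption A.2. Constants $K,c$ have the dependencies stated in thm. A.3 and may change from line to line. Let $\operatorname{clip}$ truncate singular values at $R$. It is the Frobenius projection onto a convex set, so it is 1-Lipschitz, and it commutes with rotations.

**Lemma C.1 (Nondegenerate noise).** *At steps $b,\dots,T$, the surrogate weights satisfy $\|W-\operatorname{clip}W\|_2=o_{\mathbb P}(1)$. For large $N$, all coefficients are at most $K$ in absolute value, and the student's coefficients satisfy $\sigma_\ell,\varsigma_\ell\ge c$.*

*Proof.* **Step ①: Upper bounds.** By (10), the surrogate satisfies assumption A.2. For every $p$, the fraction of singular values above $R+\varepsilon$ is therefore at most $(R/(R+\varepsilon))^{2p}+o_{\mathbb P}(1)$. Since operator norms have bounded moments, the first claim follows, and a word of length $k$ in the weights has expected trace at most $R^k+o(1)$ in absolute value.

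Fix the coefficients in forward order and then in backward order. By lem. B.3, each of $\mathbb E\|h_\ell\|^2$, $\mathbb E\|e_\ell\|^2$ and $\omega_\ell$ is, up to $o(1)$, the expected trace of a polynomial whose coefficients were fixed earlier. The upper bounds follow inductively from
$$\|r_\ell\|\le2\|h_\ell\|,\qquad |\nu_\ell|\le\|\varphi''\|_\infty\mathbb E\|e_\ell\|+4|\omega_\ell|,\qquad \|r_\ell'\|\le2\|e_\ell\|+|\nu_\ell|\|h_\ell\| .$$

**Step ②: Forward noise.** Put $\sigma_0:=1$. Lem. B.3 gives $q:=\mathbb E\|h_\ell\|^2\ge\sigma_{\ell-1}^2R^{-2}-o(1)$. The law of $h_\ell$ is rotation invariant and its norm concentrates. Hence, up to vanishing errors,
$$\mu_\ell=\mathbb E\varphi'(\sqrt qZ),\qquad \sigma_\ell^2=\mathbb E\big(\varphi(\sqrt qZ)-\mu_\ell\sqrt qZ\big)^2,\qquad \operatorname{tr}D_\ell^2=\operatorname{Var}\varphi'(\sqrt qZ). \tag{11}$$
Since $\varphi$ is not linear, the last two expressions are positive and continuous in $q>0$. Induction on $\ell$ bounds both from below.

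**Step ③: Backward noise.** Given $x$ and the weights, $r_\ell$ is fixed, and $r_\ell'$ is affine in $\zeta$ with linear part $-\sigma_yD_\ell H_\ell$. Here $H_{L-1}:=W_L^\top$ and $H_{\ell-1}:=W_\ell^\top(\mu_\ell I+D_\ell)H_\ell$. Hence
$$\varsigma_\ell^2=\min_\gamma\mathbb E\|r_\ell'-\gamma r_\ell\|^2\ge\sigma_y^2\,\mathbb E\|D_\ell H_\ell\|_2^2 .$$
By the freeness in Step ③ of lem. B.3, up to small errors,
$$\|D_\ell H_\ell\|_2^2=\operatorname{tr}(D_\ell^2)\|H_\ell\|_2^2,\qquad \|H_{\ell-1}\|_2^2=\mu_\ell^2\|W_\ell^\top H_\ell\|_2^2+\operatorname{tr}(D_\ell^2)\|W_\ell\|_2^2\|H_\ell\|_2^2 .$$
Downward induction gives $\varsigma_\ell\ge c$. □

Condition on a teacher with operator norms at most $R$. Let $P_t(\theta)$ be the law of one surrogate step from $\theta$, followed by $\operatorname{clip}$. This kernel commutes with $\mathbb G:=SO(N)^{L-1}$ and preserves the set $\mathcal K$ of parameters whose operator norms are at most $R$.

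**Lemma C.2 (Entropy cost of one step).** *For $b\le t<T$, $\theta,\theta'\in\mathcal K$ and large $N$,*
$$\mathrm{KL}\big(P_t(\theta')\,\|\,P_t(\theta)\big)\le K\,n\,\eta_t^{-2}\,\|\theta'-\theta\|_F^2 .$$

*Proof.* Let $X_\ell,Y_\ell\in\mathbb R^{N\times n}$ collect the Gaussian signals $a_\ell,g_\ell$ of a batch generated from $\theta'$, and let $\Delta_\ell:=W_\ell'-W_\ell$. Define
$$\Lambda_\ell:=\frac{n}{\eta_t\lambda_\ell}\big(U(W_\ell)-U(W_\ell')\big)(X_{\ell-1}X_{\ell-1}^\top)^{-1}X_{\ell-1}.$$
Updating $\theta'$ with $(X,Y)$ gives exactly the same weights as updating $\theta$ with $(X,Y+\Lambda)$. By data processing, it suffices to bound the relative entropy of the law of $(X,Y+\Lambda)$ with respect to the law of the signals generated from $\theta$.

First reveal $X_0$ and the teacher's noiseless outputs, whose laws agree. Then reveal $X_1,\dots,X_{L-1}$, followed by the backward signals in the order $L,\dots,1$. Under both laws, each new matrix has conditionally independent Gaussian entries with the same variance, namely $\sigma_\ell^2$, $\sigma_y^2$ or $\varsigma_\ell^2$. The conditional means differ, respectively, by
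$$\mu_\ell\Delta_\ell X_{\ell-1},\qquad \Lambda_L+\Delta_LX_{L-1},\qquad \Lambda_\ell-\mu_\ell W_{\ell+1}^\top\Lambda_{\ell+1}+\mu_\ell\Delta_{\ell+1}^\top Y_{\ell+1}+\Big(\nu_\ell-\frac{\kappa_\ell\mu_\ell}{\sigma_\ell}\Big)\Delta_\ell X_{\ell-1}.$$
By the chain rule and lem. C.1, the relative entropy is at most $K$ times the sum of the expected squared Frobenius norms of these matrices.

All signals have covariance at most $KI$, so the terms containing $\Delta$ contribute at most $Kn\|\theta'-\theta\|_F^2$. The columns of $X_{\ell-1}$ are i.i.d. centered Gaussians with covariance at least $\sigma_{\ell-1}^2I$. The inverse Wishart mean therefore gives
$$\mathbb E(X_{\ell-1}X_{\ell-1}^\top)^{-1}\preceq\sigma_{\ell-1}^{-2}(n-N-1)^{-1}I .$$
Since $n\ge2N$ and $U$ is Lipschitz on $\mathcal K$, we obtain $\mathbb E\|\Lambda_\ell\|_F^2\le Kn\eta_t^{-2}\|\Delta_\ell\|_F^2$. □

For a law $\pi$ on $\mathcal K$, let $\bar\pi$ be its average over $\mathbb G$. We measure its asymmetry by
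$$\mathcal D(\pi):=\inf\big\{\mathbb E\,d(V,I)^2:\ \bar\theta\sim\bar\pi,\ V\bar\theta\sim\pi\big\},$$
where the infimum is over random pairs $(V,\bar\theta)\in\mathbb G\times\mathcal K$.

**Proposition C.3 (Exponential symmetrization).** *Let $\pi_t$ be the law of the chain with kernels $P_t$, started from any point of $\mathcal K$ at time $b$. For large $N$, $\;\mathcal D(\pi_T)\le KNe^{-c\tau}$.*

*Proof.* For $t<t'$, let $P_{t,t'}$ be the kernel from time $t$ to $t'$, and let $\tau_{t,t'}:=\alpha^{-1}\sum_{t\le u<t'}\eta_u^2$.

**Step ①: Slow rotations are cheap.** Fix $V\in\mathbb G$. Choose points $I=V_t,V_{t+1},\dots,V_{t'}=V$ on a minimizing geodesic, with $d(V_u,V_{u+1})$ proportional to $\eta_u^2$. Let $\theta_u$ be the chain from $\theta_t=\theta$, and set $\tilde\theta_u:=V_u\theta_u$. Given its past, $\tilde\theta_{u+1}$ has law $P_u(V_{u+1}V_u^{-1}\tilde\theta_u)$. Its endpoint has law $P_{t,t'}(V\theta)$.

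On $\mathcal K$ we have $\|O\theta-\theta\|_F\le2R\,d(O,I)$. Compare the path laws of $\tilde\theta$ and $\theta$ using the chain rule and lem. C.2, and then keep only the endpoint. This gives
$$\mathrm{KL}\big(P_{t,t'}(V\theta)\,\|\,P_{t,t'}(\theta)\big)\le Kn\sum_u\frac{d(V_u,V_{u+1})^2}{\eta_u^2}\le\frac{KN}{\tau_{t,t'}}\,d(V,I)^2 .$$
The kernel commutes with $\mathbb G$, so it maps $\bar\pi_t$ to $\bar\pi_{t'}$. Joint convexity of relative entropy now yields
$$\mathrm{KL}(\pi_{t'}\,\|\,\bar\pi_{t'})\le KN\,\mathcal D(\pi_t)/\tau_{t,t'} . \tag{12}$$

**Step ②: Entropy controls asymmetry.** Take $\theta\sim\pi$ and an independent Haar element $O\in\mathbb G$, and put $\Theta:=O\theta$. Computing the mutual information of $O$ and $\Theta$ in two ways gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O|\Theta)\,\|\,\mathrm{Haar}\big)=\mathrm{KL}(\pi\,\|\,\bar\pi).$$
Given $\Theta$, couple $O$ optimally with a Haar element $O'$. Then $O'$ is independent of $\Theta$, so $\bar\theta:=O'^{-1}\Theta$ has law $\bar\pi$. Moreover, $\theta=O^{-1}O'\bar\theta$. By (H),
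$$\mathcal D(\pi)\le\mathbb E\,d(O,O')^2\le\frac8{N-2}\,\mathrm{KL}(\pi\,\|\,\bar\pi). \tag{13}$$

**Step ③: Iteration.** Combining (12) and (13) gives $\mathcal D(\pi_{t'})\le K_0\mathcal D(\pi_t)/\tau_{t,t'}$. Also, $\mathcal D(\pi_t)$ is nonincreasing, as one sees by evolving $\bar\theta$ and keeping $V$ fixed. Each step advances the clock by at most $\frac12$. Hence $[b,T]$ contains $\lfloor\tau/(2K_0+1)\rfloor$ consecutive blocks on each of which $\mathcal D$ halves. Finally, $\mathcal D(\pi_b)\le\operatorname{diam}(\mathbb G)^2\le KN$. □

## D Proofs of the Main Theorems

*Proof of thm. A.3.* **Step ①: Lipschitz statistics.** Let $F(\theta_A,\theta_B)$ be the loss at a point of the chord, or the trace of a fixed word in the student and teacher weights. Then $F$ is Lipschitz for $\|\cdot\|_2$, with a constant polynomial in the operator norms. For traces, this follows by telescoping. For the loss, write
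$$h_\ell-h_\ell'=(W_\ell-W_\ell')a_{\ell-1}+W_\ell'(a_{\ell-1}-a_{\ell-1}').$$
The first term has mean square at most $\|\mathbb Ea_{\ell-1}a_{\ell-1}^\top\|_{\rm op}\|W_\ell-W_\ell'\|_2^2$. Oddness and (G) bound this covariance by the squared Lipschitz constant of $x\mapsto a_{\ell-1}$, and induction on $\ell$ gives the claim.

**Step ②: The clipped chain.** Clip the surrogate checkpoint and run both branches with the kernels $P_t$, using the same Gaussian sources. An unclipped step is a polynomial in matrices whose operator norms are $O_{\mathbb P}(1)$. By lem. C.1 and induction on $t$, the resulting endpoints $\check\theta_A,\check\theta_B$ are within $o_{\mathbb P}(1)$ of the surrogate endpoints in $\|\cdot\|_2$.

Condition on the teacher, the checkpoint, and $\check\theta_A$. Prop. C.3 couples $\check\theta_B$ with a rotation-invariant $\bar\theta$ such that $\mathbb E\|\check\theta_B-\bar\theta\|_2^2\le Ke^{-c\tau}$. For $V\in\mathbb G$ and an independent Haar element $O$, the variables $F(\check\theta_A,O\bar\theta)$ and $F(\check\theta_A,VO\bar\theta)$ have the same mean over $O$. By (H), their variances over $O$ are $O(N^{-2})$. Since $O\bar\theta$ has the law of $\bar\theta$,
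$$\mathbb E\big|F(\check\theta_A,\check\theta_B)-F(\check\theta_A,V\check\theta_B)\big|\le Ke^{-c\tau}+o(1).$$
Every orthogonal matrix is within $2N^{-1/2}$ of $SO(N)$ in $\|\cdot\|_2$, so this extends to $V\in O(N)^{L-1}$. By (10), the difference concentrates at the same deterministic value for SGD and for the surrogate. Thus
$$|F(\theta_A,\theta_B)-F(\theta_A,V\theta_B)|\le Ke^{-c\tau}+o_{\mathbb P}(1). \tag{14}$$
This proves (i). For (ii), let $V$ equal $-I$ on one hidden layer adjacent to $W_\ell$, and $I$ elsewhere. This reverses the sign of $\operatorname{tr}(W_{A,\ell}^\top W_{B,\ell})$.

**Step ③: The surviving signal.** Let $\theta(s)$ be the interpolated parameters. Adjoining them to the surrogate tuple preserves admissibility. Lem. B.3 shows that $M_*$ differs from a scalar multiple of the product of the teacher's weights by a matrix with small $\|\cdot\|_2$. Together with (10), it also gives
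$$\mathcal L_0-\mathcal L(\theta(s))\le\mathbb E_{x,\zeta}\langle f_{\theta(s)},y\rangle=\Big(\prod_{\ell<L}\mu_\ell(s)\Big)\operatorname{tr}\big(M_*^\top W_L(s)\cdots W_1(s)\big)+o_{\mathbb P}(1),$$
where $|\mu_\ell(s)|\le1$. Expand the product into $2^L$ words. A word that switches branch at hidden layer $\ell$ changes sign under $V_\ell=-I$, so (14) bounds its trace by $Ke^{-c\tau}+o_{\mathbb P}(1)$. The two remaining words have traces $m+o_{\mathbb P}(1)$ by (10), and their coefficients are $(1-s)^L$ and $s^L$. This proves (iii). □

*Proof of thm. A.4.* Let $\delta>0$ be small, and take $\alpha=\delta^{-2}$ and $\lambda=\delta^2$. Matrix errors below are in operator norm, with constants depending only on $L$ and $\sigma_y$.

**Step ①: Stability for all time.** We show by induction on $t$ that the surrogate satisfies the following with probability tending to one: all singular values of $W_1,\dots,W_{L-1}$ lie within $\delta$ of 1, and $\|W_L\|_{\rm op}\le1+\bar\mu/q_L$. This holds at initialization.

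Assume it at time $t$, and put $P:=W_{L-1}\cdots W_1$. Since $\tanh'=1-\tanh^2$, (11) gives $\mu_\ell=1-q_{\ell+1}+O(\delta)$. Gaussian integration by parts gives $\sigma_\ell^2=q_{\ell+1}-\mu_\ell^2q_\ell+O(\delta)$. The Gaussian signals therefore satisfy
$$\operatorname{Cov}(a_\ell)=q_{\ell+1}I+O(\delta),\qquad \operatorname{Cov}(y,a_{L-1})=\bar\mu M_*P^\top+O(\delta).$$
Their sample covariances deviate from these by $O(\alpha^{-1/2})=O(\delta)$. With $\lambda_L=1/q_L$, the update (1) gives
$$W_L^{+}=(\bar\mu/q_L)\,M_*P^\top+O(\delta). \tag{15}$$

Step ① of lem. C.1 uses only the upper spectral bound at time $t$, so the other layers have gradients of norm $O(1)$. The map $u\mapsto\frac32u-\frac12u^3$ sends $[1-\delta,1+\delta]$ to within $O(\delta^2)$ of 1. Their new singular values are thus $1+O(\delta^2)$, which closes the induction. These matrices move by $O(\delta)$, so (15) also holds with the new $P$.

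By (15), $\|W_L\|_2$ is bounded below. Hence, by (10), SGD satisfies assumption A.2 with a single $R$ at all times.

**Step ②: The barrier.** For $T\ge1$, (15), lem. B.3 and (10) give
$$\mathcal L_0-\mathcal L(\theta_A)=\Gamma+O(\delta)+o_{\mathbb P}(1),\qquad m=\bar\mu/q_L+O(\delta)+o_{\mathbb P}(1),$$
and likewise for $\theta_B$. Thm. A.3(iii) at $s=\frac12$ then yields
$$C(\tfrac12)\ge\Gamma-2^{1-L}\bar\mu/q_L-O(\delta)-Ke^{-c(T-b)/\alpha}-o_{\mathbb P}(1).$$
Choose $\delta$ small and then $T_0$ large. Neither choice depends on $b$. □
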